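# Undecidability and ∃ℝ-completeness in distributionally robust simple integer recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distributionally robust simple integer recourse (DR-SIR) function gives the largest expected rounded-up shortage of a decision over a family of distributions. Xie and Ahmed showed that, when the family is determined by a mean and a support, the resulting two-stage problem is a mixed-integer second-order conic program. They proposed first and second moments as a next step. We show that their representation does not extend to this case. Fix a rational mean, a positive rational variance, and a bounded rational support interval reaching at least four standard deviations on each side of the mean. Then the DR-SIR function has no mixed-integer convex representation, and deciding whether the optimal value over a first-stage polytope is negative is complete for the existential theory of the reals. We next return to mean and support information, but let the uncertain quantities be yields in $[0,1]$ that multiply the decisions. Over unbounded first-stage polyhedra, the same question is then undecidable. It is also undecidable for the ordinary stochastic program with simple integer recourse and a single yield that is uniform on $[0,1]$.

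## 1 Introduction

### Background

In a two-stage program with simple integer recourse [11], a first-stage decision $z$ determines tenders $x=Tz$. Once demand is known, the shortage or surplus of each item is paid for in whole units. With shortage costs $q\ge0$ and a family $\mathcal P$ of demand distributions, the distributionally robust version is

$$\min_{x,z}\Big\{c^\top z+\sum_{j=1}^n q_jf(x_j):\ z\in Z,\ x=Tz\Big\},\tag{1}$$

where

$$f(x)=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\big[\lceil(\tilde\xi-x)_+\rceil\big]\tag{2}$$

is the DR-SIR function and $(a)_+=\max\{a,0\}$. In general each item has its own family. We use one family for all items, which only strengthens our hardness results.

Such functions are usually nonconvex, and much of the literature approximates them or the underlying model. See [10] for known distributions, [18] for mean and mean-deviation information, and [2] for Wasserstein and moment ambiguity. Xie and Ahmed [22] obtained an exact result. When $\mathcal P$ is given by a mean and a support, they showed under mild assumptions that $f$ consists of linear and convex hyperbolic pieces. For bounded tenders, (1) is then a mixed-integer second-order conic (MISOC) program. They named families given by first and second moments as an open extension. This raises a broader question: how far can exact mixed-integer convex reformulation go for the simplest kind of integer recourse?

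Known complexity results do not answer it. The #P-hardness of two-stage programs [4, 5] comes from integration in high dimension, whereas every expectation in (1) is univariate. The complexity of general robust integer programs is classified in [17]. Mixed-integer convex representability is studied in [12] and, for best-case expectations, in [8]. Integer programming with quadratic constraints is undecidable [7], and many systems of nonlinear constraints are complete for the existential theory of the reals [1, 14]. These last results impose nonlinear relations as constraints. In our models the first-stage constraints are linear, and the only nonlinearity is a nonnegative combination of fixed univariate functions in the objective.

### Contributions

Throughout, data are rational, $Z$ is a polyhedron, and all first-stage variables are continuous. We consider two settings.

(i) Demand is uncertain, with given mean, variance and support. This is the extension proposed in [22].

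(ii) Demand is known, and each tender is multiplied by a random yield in $[0,1]$, as in lot sizing with random yields [23]. The yield either has a given mean in $(0,1)$ or is uniformly distributed.

Our results are the following.

- In setting (i), suppose the support is bounded and reaches at least four standard deviations on each side of the mean. Then $f$ has no mixed-integer convex representation of any size. For every such family, deciding whether (1) has a negative optimal value over a polytope is ∃ℝ-complete (Theorem 1).
- In both cases of setting (ii), with $Z$ allowed to be unbounded, this question is undecidable. It remains so when all data except one right-hand side are fixed. Hence no algorithm converts these models into MISOC or mixed-integer semidefinite programs with the same optimal value (Theorem 2).
- For one explicit family in setting (i), every nonempty compact set defined by rational polynomial inequalities is a projection of the optimal set of some instance (Theorem 3).

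All three results concern exact optimization. They do not exclude approximation within a prescribed additive error.

An optimal value means an infimum. Since one coordinate of $z$ can be fixed at 1, we freely use tenders and first-stage costs that are affine in $z$.

## 2 Mean and Variance Information

### Main Result

In this section, $\mathcal P$ consists of all distributions on $[L,U]$ with mean $\mu$ and variance $\sigma^2$. We assume:

(A1) $L,U,\mu,\sigma^2$ are rational and $\sigma>0$.

(A2) $L\le\mu-4\sigma$ and $\mu+4\sigma\le U$.

A set is *mixed-integer convex representable* if it is a projection of those points of a finite-dimensional closed convex set at which certain coordinates are integers [12]. The class ∃ℝ consists of the problems that reduce in polynomial time to deciding existential first-order sentences over the reals. It contains NP and is contained in PSPACE [3].

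**Theorem 1.** *Fix any family $\mathcal P$ satisfying (A1)–(A2).*

*(a) The epigraph of $f$ is not mixed-integer convex representable, even when $x$ is restricted to $[L,U]$.*

*(b) Given rational $c$, $q\ge0$, $T$ and a rational polytope $Z$, it is ∃ℝ-complete to decide whether the optimal value of (1) is negative.*

### Proof of Theorem 1

The proof has six steps. We compute $f$ near three points, combine the resulting pieces to imitate $\pm w^4$, and then encode an arbitrary quartic form.

**(i) Exact pieces of $f$.** For $t>0$ let $W(t)=t+\sigma^2/t$. Define

$$I_1=(0,\,1+\sqrt2),\qquad I_k=\Big(k+\sqrt{k(k-1)},\ k+\sqrt{k(k+1)}\Big)\quad(k=2,3,\dots).$$

We claim that

$$f(\mu+t-k+1)=\frac{k\sigma^2}{\sigma^2+t^2}\qquad\text{if }W(t)\in I_k\text{ and }W(t)<4\sigma.\tag{3}$$

We use a quadratic majorant, as in Cantelli's inequality and Scarf's bound [20]. Put $a=\mu-\sigma^2/t$, $b=\mu+t$ and $x=b-k+1$, so that $W=b-a$. Assumption (A2) and the inequalities $k-1<W<4\sigma$ give $L<a<x\le b<U$.

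The loss $\lceil(\xi-x)_+\rceil$ vanishes for $\xi\le x$. It equals $k+i$ on $(b+i,b+i+1]$ for each integer $i\ge1-k$. The function $\pi(\xi)=k(\xi-a)^2/W^2$ is nonnegative and increases on $[a,\infty)$. It therefore dominates the loss provided that

$$\psi(i):=k(1+i/W)^2-k-i\ge0\qquad\text{for all integers }i\ge1-k.$$

Now $\psi$ is convex and $\psi(0)=0$. The upper bound on $W$ in the definition of $I_k$ gives $\psi(1)\ge0$. For $k\ge2$, the lower bound gives $\psi(-1)\ge0$. So $\pi$ dominates the loss, and

$$f(x)\le\frac{k(\sigma^2+\sigma^4/t^2)}{W^2}=\frac{k\sigma^2}{\sigma^2+t^2}.$$

For the reverse inequality, take $t'$ slightly larger than $t$. Put mass $\sigma^2/(\sigma^2+t'^2)$ at $\mu+t'$ and the remaining mass at $\mu-\sigma^2/t'$. This distribution lies in $\mathcal P$, and the loss at $\mu+t'$ is at least $k$. Letting $t'\downarrow t$ proves (3).

**(ii) Signs of derivatives.** Let $I=\bigcup_kI_k$. The gaps between consecutive intervals $I_k$ have length 1 and lie to the right of 2. Hence $I$ meets every interval $(w,3w/2)$ with $w>0$.

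The function $W$ maps each of $(0,\sigma)$ and $(\sigma,\infty)$ continuously onto $(2\sigma,\infty)$. We can thus choose rational numbers $t_1>\sigma$, $t_2=\sigma^2/t_1$ and $0<t_3<\sigma$ with

$$W(t_1)=W(t_2)\in I\cap(8\sigma/3,\,4\sigma),\qquad W(t_3)\in I\cap(2\sigma,\,3\sigma).$$

Let $\bar x_1,\bar x_2,\bar x_3\in(L,U)$ be the corresponding rational arguments of $f$ in (3). The conditions in (3) are open, so near each $\bar x_i$ the function $f$ is a rational function with rational coefficients.

Put $\theta=\arctan(\sigma/t)$, so that $W(t)=2\sigma/\sin2\theta$. We have

$$\frac{\sigma^2}{\sigma^2+t^2}=\sigma\operatorname{Im}\frac1{t-\mathrm i\sigma},$$

so a derivative of even order $r$ of this function has the sign of $\sin((r+1)\theta)$. Our choices give $\theta_1\in(0^\circ,25^\circ)$, $\theta_2\in(65^\circ,90^\circ)$ and $\theta_3\in(45^\circ,70^\circ)$. Consequently,

$$f''(\bar x_1),\ f^{(4)}(\bar x_1),\ f^{(6)}(\bar x_1)>0,\qquad f''(\bar x_2)<0,\qquad f^{(4)}(\bar x_3)<0.\tag{4}$$

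Part (a) now follows from the midpoint argument of [12]. Suppose a representation has $p$ integer variables. Choose $2^p+1$ points on the graph of $f$ in an interval around $\bar x_2$ where $f$ is strictly concave, and lift each to a feasible point. Two of the lifts have integer parts that agree modulo 2, so their midpoint is feasible. Its projection lies strictly below the graph, a contradiction.

**(iii) Imitating fourth powers.** Let $\mathcal C$ be the set of finite nonnegative rational combinations of the functions

$$w\mapsto f(\bar x_i+sw)+f(\bar x_i-sw)-2f(\bar x_i),\qquad i\in\{1,2,3\},\ s\in\mathbb Q_{>0}.$$

Every member of $\mathcal C$ is even, vanishes at 0, and is analytic near 0 with rational Taylor coefficients. We claim that there are $\Phi_+,\Phi_-\in\mathcal C$ with

$$\pm w^4\ \le\ \Phi_\pm(w)\ \le\ \pm w^4+w^6\qquad(|w|\le1).\tag{5}$$

We use the following cancellation. Suppose $\phi,\chi\in\mathcal C$ have leading terms $\alpha w^r$ and $\beta w^r$ with $\alpha\beta<0$. For rational $s>0$, the function

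$$\phi(w)+|\alpha/\beta|\,s^{-r}\chi(sw)$$

belongs to $\mathcal C$ and has no term of order $r$ or less. As $s\to0$, each of its higher coefficients tends to the corresponding coefficient of $\phi$.

By (4), quadratic terms of both signs occur in $\mathcal C$. So we can remove the quadratic term of any member while changing its fourth and sixth coefficients as little as we wish. Doing this at $\bar x_1$ and $\bar x_3$ and normalizing, we obtain

$$\phi_+(w)=w^4+\kappa w^6+O(w^8)\ \text{ with }\kappa>0,\qquad \phi_-(w)=-w^4+O(w^6).$$

Cancelling the leading term of $\phi_+$ against $\phi_-$ gives a member of $\mathcal C$ whose leading term is a positive multiple of $w^6$. After adding a large multiple of it to $\phi_-$, we may assume that $\phi_-$ also has a positive sixth coefficient. Then $\Phi_\pm(w)=\varepsilon^{-4}\phi_\pm(\varepsilon w)$ satisfy (5) for a small rational $\varepsilon>0$. These two functions depend only on $\mathcal P$.

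**(iv) A hard question about quartics.** By [1], it is ∃ℝ-complete to decide whether a system of equations of the forms

$$v_i=1,\qquad v_i+v_j=v_l,\qquad v_iv_j=1$$

has a solution in $[1/2,2]^d$. We turn such a system into one strict inequality by repeated squaring, a device also used in [21].

Let $D(v)$ be the sum of the squared residuals of the equations. It has degree at most four and integer coefficients, say of absolute value at most $H$. By the main theorem of [6], its minimum on $[1/2,2]^d$ is either zero or at least $(2H)^{-2^{O(d)}}$. Put $\omega_i=4^{-2^i}$. We can therefore compute a polynomially bounded $m\ge1$ such that the minimum is either zero or at least $\omega_m^2$.

With the constant $u_0=1/4$, define

$$P(v,u)=D(v)+\sum_{i=1}^m(u_i-u_{i-1}^2)^2-\frac{u_m^2}{64}\qquad\text{on }B=[1/2,2]^d\times[0,1]^m.$$

If $D(v)=0$, then $u_i=\omega_i$ gives $P<0$.

Conversely, suppose $P(v,u)<0$ at a point of $B$, and let $e=u_m/8\le1/8$. Then $D(v)<e^2$ and $u_i<u_{i-1}^2+e$ for all $i\ge1$. Induction gives $u_i\le1/4$. A second induction gives $u_i-\omega_i\le2e$, because

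$$u_i-\omega_i\le e+(u_{i-1}-\omega_{i-1})(u_{i-1}+\omega_{i-1})\le e+\tfrac12\cdot 2e.$$

For $i=m$ this says $6e\le\omega_m$. Hence $D(v)<\omega_m^2$, and the minimum of $D$ is zero. So the system is solvable if and only if $P$ takes a negative value on $B$.

**(v) The reduction.** Let $Q$ be the quartic form with $Q(1,y)=P(y)$, and let

$$Z=\{\lambda(1,y):\ y\in B,\ 0\le\lambda\le1/8\}.$$

This is a polytope defined by $O(d+m)$ inequalities, and its coordinates lie in $[0,1/4]$. Apply the identity

$$y_1y_2y_3y_4=\frac1{384}\sum_{\epsilon\in\{\pm1\}^4}\epsilon_1\epsilon_2\epsilon_3\epsilon_4\,(\epsilon_1y_1+\epsilon_2y_2+\epsilon_3y_3+\epsilon_4y_4)^4$$

to each monomial of $Q$, allowing repeated variables. This gives $Q=\sum_i\kappa_i\ell_i^4$ in polynomial time, where the $\kappa_i$ are nonzero rationals and the linear forms $\ell_i$ satisfy $|\ell_i|\le1$ on $Z$. Put

$$F(z)=\sum_i|\kappa_i|\,\Phi_{\operatorname{sign}\kappa_i}(\ell_i(z)).$$

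By the definition of $\mathcal C$, this is the objective of an instance of (1) of polynomial size. By (5), for each $y\in B$ and $0\le\lambda\le1/8$,

$$\lambda^4P(y)\ \le\ F(\lambda(1,y))\ \le\ \lambda^4P(y)+O(\lambda^6).$$

If $P\ge0$ on $B$, the optimal value is $F(0)=0$. If $P(y)<0$ for some $y\in B$, then $F(\lambda(1,y))<0$ for small $\lambda>0$. This proves ∃ℝ-hardness.

**(vi) Membership in ∃ℝ.** By Richter's theorem [19], the integrals of four functions under a given measure are reproduced by a measure with at most four atoms. So the supremum in (2) may be restricted to such distributions.

The loss is semialgebraic on $\{\xi\in[L,U],\ x\ge L-1\}$. Quantifier elimination therefore gives a fixed formula with rational coefficients for $\{(x,w):x\ge L-1,\ w\ge f(x)\}$.

If $x<L-1$, then $f(x)=f(x+k)+k$ for an integer $k$ with $x+k\in[L-1,L]$. Since $Z$ is a rational polytope, $k$ has polynomially many binary digits, and each digit can be modeled by an equation $b^2=b$. The existence of a feasible point of negative cost is thus an existential sentence of polynomial length. ∎

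**Remark:** Unless NP = ∃ℝ, Theorem 1 rules out a polynomial-time reformulation of (1) as a mixed-integer linear program with the same optimal value. Step (v) also shows that it is ∃ℝ-hard to decide whether a given rational solution can be improved, even locally. Part (a) and the hardness in part (b) hold unchanged if $L=-\infty$ or $U=+\infty$. Since $\pi$ is convex, they also hold if $\sigma^2$ is only an upper bound on the variance.

## 3 Random Yields

### Main Result

Now let item $j$ have a known demand $h_j$, and suppose that only a random fraction $\tilde\eta$ of its tender is delivered. With shortage costs $q\ge0$ and surplus costs $r\ge0$, the problem is

$$\min_{z\in Z,\ x=Tz}\ c^\top z+\sum_{j=1}^n\ \sup_{\mathbb P\in\mathcal Y}\mathbb E_{\mathbb P}\Big[q_j\lceil(h_j-\tilde\eta x_j)_+\rceil+r_j\lceil(\tilde\eta x_j-h_j)_+\rceil\Big].\tag{6}$$

We make one of two assumptions.

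(A3) $\mathcal Y$ consists of all distributions on $[0,1]$ with a fixed rational mean $\mu\in(0,1)$.

(A4) $\mathcal Y$ contains only the uniform distribution on $[0,1]$.

Under (A3), each item has its own yield, described by mean and support as in [22]. Under (A4), problem (6) is an ordinary two-stage stochastic program, and all items may share a single random yield.

**Theorem 2.** *Assume (A3) or (A4), and let $S\subseteq\mathbb Z_+$ be recursively enumerable. There is an instance of (6) with rational data, an unbounded polyhedron $Z$ (possibly empty if $S$ is), demands $h_j\in\{1/2,1,2\}$, positive tenders and objective at least $-1$ on $Z$, such that for every $N\in\mathbb Z_+$,*

$$N\in S\iff\text{the optimal value under the additional constraint }z_1=N\text{ is negative}.$$

*Consequently:*

*(a) No algorithm decides whether an instance of (6) has a negative optimal value, even if all data except one right-hand side are fixed.*

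*(b) No algorithm converts every instance of (6) into a MISOC or mixed-integer semidefinite program with rational data and the same optimal value.*

**Remark:** The neighboring models are all standard. Without the ceilings, (6) is a linear program under (A3) and a convex program under (A4). With the ceilings and a known finite distribution, it is a mixed-integer linear program.

### Proof of Theorem 2

The proof again has six steps. The first two show that recourse costs produce $1/t$ and, up to a nonnegative error, $-1/t$. The others encode Diophantine equations by sums of such reciprocals.

Call a function on $[t_0,\infty)$ *available* if it is a rational affine function plus a finite sum of item costs from (6). The items must have rational cost coefficients, demands in $\{1/2,1,2\}$, and tenders that are positive rational affine functions of $t$. We find $t_0\ge1$, $p\in\{1,2\}$ and a function $\rho$ such that

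$$\frac1t\ \text{ and }\ -\frac1t+\rho(t)\ \text{ are available},\qquad \rho(t)\ge\frac{\operatorname{dist}(t,1+p\mathbb Z)}{t},\qquad \rho=0\text{ on }1+p\mathbb Z.\tag{7}$$

**(i) Reciprocals under (A3).** Take $p=1$, $t_0=\max\{1/\mu,1/(1-\mu)\}$ and the tender $x=t+1$.

With demand 1, the rounded shortage is the indicator of $\{\tilde\eta<1/x\}$. By Markov's inequality for $1-\tilde\eta$, its expectation is at most

$$\frac{1-\mu}{1-1/x}=(1-\mu)\Big(1+\frac1t\Big).$$

Distributions in $\mathcal Y$ supported on $\{(1-\varepsilon)/x,\,1\}$ approach this bound as $\varepsilon\downarrow0$. So $1/t$ is available.

Next take demand 2 and put $k=\lceil t\rceil\ge2$, so that $\mu x\le k<x\le k+1$. For $s\in[0,x]$ we have

$$\lceil(s-2)_+\rceil\le(1-1/k)\,s.$$

Indeed, the left side vanishes on $[0,1]$ and equals $(1-1/i)\,i$ on $(i,i+1]$ for $1\le i\le k$. The expected rounded surplus is thus at most $\mu x(1-1/k)$. Distributions in $\mathcal Y$ supported on $\{0,(k+\varepsilon)/x\}$ approach this bound. For integer $x$, this is the formula of [22] with support $[0,x]$ and mean $\mu x$.

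Dividing by $\mu$ and subtracting $t$ gives the available function

$$1-\frac{t+1}{\lceil t\rceil}=-\frac1t+\rho(t),\qquad \rho(t)=\frac{(t+1)(\lceil t\rceil-t)}{t\lceil t\rceil}.$$

Since $t+1\ge\lceil t\rceil$, (7) holds.

**(ii) Reciprocals under (A4).** Take $p=2$ and $t_0=1$. With demand 1 and tender $t$, the expected rounded shortage is $1/t$.

For almost every $s\ge0$, the number $\lceil(s-1/2)_+\rceil$ is the integer nearest to $s$. So with demand $1/2$ and tender $x>0$, the expected rounded surplus is

$$\frac1x\int_0^x\lceil(s-1/2)_+\rceil\,ds=\frac x2-\frac{\operatorname{dist}(x,\mathbb Z)^2}{2x}.$$

Set $x=t/2$, multiply by 4 and subtract $t$. The result is $-1/t+\rho(t)$, where

$$\rho(t)=\frac{1-\operatorname{dist}(t,2\mathbb Z)^2}{t}\ \ge\ \frac{1-\operatorname{dist}(t,2\mathbb Z)}{t}=\frac{\operatorname{dist}(t,1+2\mathbb Z)}{t}.$$

This $\rho$ vanishes at odd integers, so (7) holds again. The remaining steps use only (7).

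**(iii) A sum of reciprocals that is minimized on a parabola.** Let

$$(\gamma_0,\gamma_2,\gamma_4,\gamma_6,\gamma_8)=(1,-4,6,-4,1).$$

These are the weights of a fourth difference. Thus $\sum_a\gamma_ag(a)=0$ for every polynomial $g$ of degree at most three, and $\sum_a\gamma_aa^4=384$. Define

$$\Gamma(s,y)=\sum_{a,b\in\{0,2,4,6,8\}}\frac{\gamma_a\gamma_b\,(a-b)^4}{1+(a+b)s+ab\,y}.\tag{8}$$

We claim that for some rational $\delta\in(0,1/640]$,

$$\Gamma(s,y)\ge(y-s^2)^2\quad\text{and}\quad\Gamma(s,s^2)=0\qquad(|s|,|y|\le\delta).\tag{9}$$

Write $A=1+as$, $B=1+bs$ and $e=y-s^2$. The denominator in (8) is $AB+abe$, and

$$\frac1{AB+abe}=\frac1{AB}-\frac{ab\,e}{A^2B^2}+\frac{a^2b^2e^2}{A^2B^2(AB+abe)}.\tag{10}$$

Because $a-b=aB-bA$, the binomial theorem gives

$$\frac{(a-b)^4}{AB}=\sum_{k=0}^4(-1)^k\binom4k\big(a^{4-k}A^{k-1}\big)\big(b^kB^{3-k}\big),$$

$$\frac{ab\,(a-b)^4}{A^2B^2}=\sum_{k=0}^4(-1)^k\binom4k\big(a^{5-k}A^{k-2}\big)\big(b^{k+1}B^{2-k}\big).$$

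For fixed $s$, each summand is a function of $a$ times a function of $b$. At least one of the two factors is a polynomial of degree at most three. Hence the first two terms of (10) contribute nothing to (8), and

$$\Gamma(s,y)=(y-s^2)^2\sum_{a,b}\frac{\gamma_a\gamma_b\,(a-b)^4a^2b^2}{A^2B^2(AB+abe)}.$$

The last sum is continuous near $(0,0)$. At $(0,0)$, only the monomial $6a^4b^4$ of $(a-b)^4a^2b^2$ contributes, so the sum equals $6\cdot384^2>1$. This proves (9).

We also need the homogenized function

$$G(\alpha,\beta)=\frac1\beta\,\Gamma\Big(\frac\alpha\beta,\frac1\beta\Big)=\sum_{a,b}\frac{\gamma_a\gamma_b\,(a-b)^4}{\beta+(a+b)\alpha+ab}.$$

By (9), whenever $1\le\alpha\le\delta\beta$,

$$G(\alpha,\beta)\ge\frac{(\beta-\alpha^2)^2}{\beta^5},\qquad\text{and}\qquad G(\alpha,\beta)=0\ \text{ if }\beta=\alpha^2.\tag{11}$$

The region $1\le\alpha\le\delta\beta$ is a polyhedron that contains an unbounded arc of the parabola. This is what lets us encode integers of any size.

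**(iv) The instance.** By the Davis–Putnam–Robinson–Matiyasevich theorem [13], $S$ is the set of first coordinates of the nonnegative integer solutions of a polynomial equation with integer coefficients. Move the negative terms to the other side and name all intermediate sums and products. Replace each product $w=uv$ by $(u+v)^2=u^2+v^2+2w$. Then $S$ is the set of values of $u_1$ among the solutions $u\in\mathbb Z_+^d$ of a finite system of equations of the forms

$$u_i=1,\qquad u_i+u_j=u_l,\qquad u_j=u_i^2.\tag{12}$$

Let $E$ be the set of pairs $(i,j)$ occurring in equations of the last form.

Fix an odd integer $K\ge\max\{9,t_0,1/\delta\}$, and define the affine functions

$$\alpha_i=K+pu_i\quad(1\le i\le d),\qquad \beta_{ij}=K^2+2Kpu_i+p^2u_j\quad((i,j)\in E).$$

The first-stage variables are $z=(u,M)\in\mathbb R^{d+1}$. The polyhedron $Z$ is defined by $u\ge0$, the linear equations in (12), and the inequalities $M\ge\alpha_i$ and $M\ge\beta_{ij}$. On $Z$ we have

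$$K\le\alpha_i\le\beta_{ij}/K,\qquad \beta_{ij}-\alpha_i^2=p^2(u_j-u_i^2)\qquad((i,j)\in E).\tag{13}$$

Consider

$$R(z)=\sum_{(i,j)\in E}G(\alpha_i,\beta_{ij})-\frac1{M(M+2)(M+4)(M+6)(M+8)(M+10)}.$$

Expanding the last term in partial fractions gives $R=\sum_l\kappa_l/\ell_l$ with rational $\kappa_l$. Each $\ell_l$ is either $\beta_{ij}+(a+b)\alpha_i+ab$ or one of $M,M+2,\dots,M+10$. All of them are at least $K\ge t_0$ on $Z$. Define

$$F(z)=R(z)+\sum_{l:\,\kappa_l<0}|\kappa_l|\,\rho(\ell_l(z))+\sum_{i=1}^d\rho(\alpha_i).$$

The function $\rho$ is the sum of the two available functions in (7). So $F$ is a nonnegative combination of those two functions, evaluated at affine arguments. It is therefore the objective of an instance of (6).

**(v) Correctness.** Suppose $N\in S$. Take a solution $u\in\mathbb Z_+^d$ of (12) with $u_1=N$, and a large odd integer $M$. All $\alpha_i$ and $\ell_l$ lie in $1+p\mathbb Z$, because $K$ and $M$ are odd and $a,b$ are even. Hence all $\rho$-terms vanish. The $G$-terms vanish by (11) and (13). Only the negative last term of $R$ remains, so $F(u,M)<0$.

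For the converse, (7), (11) and (13) give, everywhere on $Z$,

$$F(u,M)\ \ge\ \frac1{M^5}\sum_{(i,j)\in E}(u_j-u_i^2)^2+\frac1M\sum_{i=1}^d\operatorname{dist}(u_i,\mathbb Z)-\frac1{M^6}.$$

In particular $F\ge-1$. Suppose $F(u,M)<0$ and $u_1=N$. Then

$$|u_j-u_i^2|<M^{-1/2}\quad((i,j)\in E),\qquad \operatorname{dist}(u_i,\mathbb Z)<M^{-5}\quad(1\le i\le d).$$

Round $u$ to the nearest integer vector $\bar u$. Then $\bar u\ge0$ and $\bar u_1=N$. The residual of each linear equation in (12) at $\bar u$ is at most $3M^{-5}<1$ in absolute value. Since $u_i\le M$ and $M\ge9$, we also have

$$|\bar u_j-\bar u_i^2|\le M^{-1/2}+(2M+2)M^{-5}<1\qquad((i,j)\in E).$$

All residuals are integers, so they vanish. Hence $N\in S$.

**(vi) Consequences.** Taking $S$ recursively enumerable but not decidable proves (a).

For (b), we use a theorem of Khachiyan and Porkolab [9]: given a first-order formula over the reals with rational coefficients and a convex solution set, one can decide whether that set contains an integer point. In a MISOC or mixed-integer semidefinite program, relax integrality, require a negative objective, and project onto the integer variables. The resulting set is convex and is defined by such a formula. It contains an integer point exactly when the program has a negative optimal value. A conversion algorithm would therefore contradict (a). ∎

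**Remark:** Delete $M$ and all terms involving it. The objective is then nonnegative and vanishes exactly at the integer solutions of (12). So the set of optimal choices of a continuous first-stage variable can be any nonempty recursively enumerable set, for example the primes.

## 4 An Illustration

We return to problem (1) and work out the family

$$\mathcal P=\big\{\mathbb P\text{ on }[0,2]:\ \mathbb E_{\mathbb P}[\tilde\xi]=1,\ \mathbb E_{\mathbb P}[\tilde\xi^2]=3/2\big\}.\tag{14}$$

Its support is the narrowest allowed in [22], and (A2) fails. Here the identity behind (9) gives a universality theorem in the spirit of Mnëv [15].

**Theorem 3.** *For the family (14), both conclusions of Theorem 1 hold. Moreover, let $V=\{u\in\mathbb R^d:g_1(u)\ge0,\dots,g_m(u)\ge0\}$ be nonempty and compact, where the $g_i$ are rational polynomials. Then some instance of (1), with rational data and a polytope $Z$, has an optimal set that a coordinate projection maps bijectively onto $V$.*

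### Proof of Theorem 3

**(i) Two pieces of $f$.** We show that

$$f(x)=3-\frac{5}{2(2-x)}\quad(0<x<\tfrac12),\qquad f(x)=\frac12+\frac1{4x}\quad(1<x<\tfrac32).\tag{15}$$

Table 1 lists a concave quadratic and a member of $\mathcal P$ for each range.

*Table 1: Certificates for (15).*

| Range | Majorant $\pi(\xi)$ | Atoms | Probabilities |
|---|---|---|---|
| $0<x<\frac12$ | $2+\frac{(\xi-1-x)(2-\xi)}{2-x}$ | $x,\ 1+x,\ 2$ | $\frac{1/2+x}{2-x},\ \frac{1/2-x}{1-x},\ \frac{1/2-x+x^2}{(1-x)(2-x)}$ |
| $1<x<\frac32$ | $\frac{\xi(2+x-\xi)}{2x}$ | $0,\ x,\ 2$ | $\frac{2x-1}{4x},\ \frac1{2x(2-x)},\ \frac{3-2x}{4(2-x)}$ |

In the first row, $\pi(0)\ge0$, $\pi(x)=1$ and $\pi(1+x)=\pi(2)=2$. In the second, $\pi(0)=0$ and $\pi(x)=\pi(2)=1$. By concavity, $\pi$ dominates the loss on $[0,2]$ in both cases, and its expectation is the value in (15). The listed distributions, with $x$ replaced by $x'\downarrow x$, approach that value.

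By (15), the even derivatives of $f$ of positive order are negative on $(0,1/2)$ and positive on $(1,3/2)$. So (4) holds with $\bar x_1=5/4$ and $\bar x_2=\bar x_3=1/4$. The proof of Theorem 1 applies unchanged from (4) onward.

**(ii) The optimal set.** For $t\in[7/8,9/8]$, (15) gives

$$\frac1t=5f\Big(\frac{5t}4\Big)-\frac52,\qquad -\frac1t=\frac7{10}f\Big(2-\frac{7t}4\Big)-\frac{21}{10}.$$

All denominators in (8) lie in this interval when $|s|,|y|\le\delta$. On that square, $\Gamma$ is therefore an objective of the form (1).

The polynomials $g_i$ can be evaluated by rational affine operations and squarings. Let the vector $w$ list $u$ and all intermediate results. Choose an integer $C\ge1$ that bounds the entries of $w$ in absolute value for $u\in V$. Define $Z$ by the affine relations, the bounds $|w_i|\le C$, and nonnegativity of the entries representing $g_1,\dots,g_m$.

Put $\varepsilon=\delta/C$, and minimize the sum of $\Gamma(\varepsilon w_i,\varepsilon^2w_j)$ over all squaring steps $w_j=w_i^2$. By (9), this objective is nonnegative on $Z$ and vanishes exactly when every squaring is correct. The optimal solutions are thus the unique lifts of the points of $V$. ∎

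For example, $V$ can be a circle. By the midpoint argument of Section 2, no mixed-integer convex program has an optimal set that projects onto a circle. So this instance has no mixed-integer convex reformulation that preserves its optimal first-stage decisions, whether or not the reformulation treats the items separately.

## 5 Conclusions and Future Research

The MISOC representation in [22] rests on the convexity of each piece of the DR-SIR function. Adding a variance creates concave pieces whenever the support reaches four standard deviations on each side of the mean. For bounded supports, exact optimization over a polytope then becomes ∃ℝ-complete. With yields in $[0,1]$ and an unbounded first stage, rounding produces reciprocal terms of both signs at every scale. Exact optimization is then undecidable, both under mean and support information and under the uniform distribution.

Several questions remain. We have not classified the mean–variance families that violate (A2), nor the mean-deviation families also suggested in [22]. Theorem 2 uses a fixed but unspecified number of first-stage variables, and we do not know the smallest number for which (6) is undecidable. It would also be useful to know which other continuous yield distributions lead to undecidable problems.
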